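# A short proof of the optimality of shortest-path WGANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the latent space is univariate, the generators that best fit a sample in the Wasserstein GAN (WGAN) problem are related to paths through the data with the smallest sum of squared step lengths. Stéphanovitch, Tanielian, Cadre, Klutchnikoff and Biau proved this for all Lipschitz generators on the real line, and for a subclass defined by optimal transport maps in higher dimension. We give short proofs of both results. On the line, we pair quantiles on either side of each jump of the empirical quantile function, which also weakens the assumption on the Lipschitz constant. In higher dimension, one explicit potential replaces the semi-discrete transport theory and gives optimality among all generators that pass through the data. A four-point example shows that this last restriction cannot simply be removed.

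## 1. Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) imitate a data set by applying a learned function, the generator, to random noise. In the Wasserstein version of Arjovsky et al. (2017), the generator is chosen to bring the law of its output close to the data in the $1$-Wasserstein distance. Exact solutions of this problem are rare, and they are useful because they show where an ideal generator places its mass.

Let us fix the setting. We are given observations $X_1,\dots,X_n$ in Euclidean space $\mathbb R^d$, not necessarily distinct, with empirical measure $\mu_n=\frac1n\sum_i\delta_{X_i}$. For two laws $\pi_1,\pi_2$, the distance $W_1(\pi_1,\pi_2)$ is the infimum of $\mathbb E\|Z_1-Z_2\|$ over all couplings $Z_1\sim\pi_1$, $Z_2\sim\pi_2$. For $K>0$, let $\mathrm{Lip}_K$ be the set of $K$-Lipschitz functions $G:[0,1]\to\mathbb R^d$. Write $G_{\sharp U}$ for the law of $G(U)$, where $U$ is uniform on $[0,1]$. The WGAN problem is
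$$
\inf_{G\in \mathrm{Lip}_K}W_1(G_{\sharp U},\mu_n). \tag{1}
$$

The main result of Stéphanovitch et al. (2024) concerns an explicit generator $\widehat G_K^\star$ and has two parts. For $d=1$ (their Section 3), this generator and its time reversal are the only solutions of (1). The proof goes through the Monge formulation (Pratelli, 2007) and several pages of estimates on arbitrary partitions of $[0,1]$. For $d>1$ (their Section 5.2), the generator achieves the infimum over a subclass $\mathrm{Lip}_K^\circ$. Here the authors first extend a theorem of Hartmann and Schuhmacher (2020) on weighted Voronoi diagrams, then follow a competitor from cell to cell. A separate approximation argument evaluates the distance for $\widehat G_K^\star$. We know of no other proof of either part.

Our multivariate argument draws on two other lines of work. Cohen et al. (2015) measure a curve by integrating along it the distance to a finite set. Chu et al. (2020) proved that the resulting metric on that set is one quarter of the shortest-path metric for squared distances. Their proof maps the set to the vertices of a box and applies Kirszbraun's extension theorem. Inequality (8) below is their result, and we prove it directly by the classical method of bounding a length with a potential. The potential is a special case, with all prescribed gradients equal to zero, of the $C^{1,1}$ extension of Wells (1973), in the explicit form of Azagra et al. (2018). None of these results is assumed.

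The paper contains the following.

1. Section 2 proves the univariate theorem, including the list of minimizers, under a weaker condition on $K$.
2. Section 3 proves the multivariate theorem. A single inequality, involving no transport map, both evaluates $\widehat G_K^\star$ and bounds every competitor that passes through the data.
3. At the end of Section 3, we show that $\widehat G_K^\star$ need not solve (1) when $d=2$. This answers negatively, for the stated range of $K$, a question left open by Stéphanovitch et al. (2024).

Both theorems are proved in full in the text. The only result we quote for them is the quantile formula for $W_1$ on the line. The appendices prove two complements that the theorems do not use.

## 2. The finite sample optimum in a univariate output space

Let $d=1$ and order the sample as $X_{(1)}\le\dots\le X_{(n)}$. Put $\Delta_i=X_{(i+1)}-X_{(i)}$ for $1\le i<n$, $\Delta_0=\Delta_n=0$, and $h_i=\Delta_i/(2K)$. We assume that
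$$
K\ge \frac n2\max_{1\le i\le n}(\Delta_{i-1}+\Delta_i). \tag{2}
$$
This is implied by the original assumption $K\ge n\max_i\Delta_i$. It says that the windows $J_i=[\frac in-h_i,\frac in+h_i]$, $1\le i<n$, lie in $[0,1]$ and follow one another without overlapping.

The quantile function $Q_n$ of $\mu_n$ equals $X_{(i)}$ on $(\frac{i-1}n,\frac in]$, and we set $Q_n(0)=X_{(1)}$. The generator $\widehat G_K^\star$ agrees with $Q_n$ outside the windows, and rises on $J_i$ from $X_{(i)}$ to $X_{(i+1)}$ with slope $K$.

**Theorem 1.** *Under (2),*
$$
W_1(\widehat G^\star_{K\sharp U},\mu_n)=\min_{G\in\mathrm{Lip}_K}W_1(G_{\sharp U},\mu_n)=\frac1{4K}\sum_{i=1}^{n-1}\Delta_i^2,
$$
*and the minimizers are exactly $\widehat G_K^\star$ and $u\mapsto\widehat G_K^\star(1-u)$.*

**Proof.** Let $G\in\mathrm{Lip}_K$. If $G$ takes values $x<y$ at two times, then between these times lies a *crossing* of $(x,y)$: a component of $\{x<G<y\}$ at whose ends $G$ takes these two values, in the same order. A crossing has length at least $(y-x)/K$.

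We first recall why the quantile function $Q$ of $G(U)$ is $K$-Lipschitz, a classical property of monotone rearrangement. Its values belong to the range of $G$. Hence, if $0<s<t<1$ and $Q(s)<Q(t)$,
$$
\frac{Q(t)-Q(s)}K\le\mathbb P\big(Q(s)<G(U)<Q(t)\big)\le t-s.
$$
Extend $Q$ continuously to $[0,1]$.

*The minimum.* The quantile formula (Santambrogio, 2015, Proposition 2.17) states that $W_1(G_{\sharp U},\mu_n)=\int_0^1|Q-Q_n|$. For $0\le s\le h_i$, the triangle inequality gives
$$
\big|Q(\tfrac in-s)-X_{(i)}\big|+\big|Q(\tfrac in+s)-X_{(i+1)}\big|\ge\Delta_i-2Ks. \tag{3}
$$
Integrating in $s$, we get $\int_{J_i}|Q-Q_n|\ge\Delta_i^2/(4K)$, and summing over $i$ gives the lower bound. The function $\widehat G_K^\star$ is its own quantile function, gives equality in (3), and equals $Q_n$ off the windows. It therefore attains the bound, as does its time reversal.

*The minimizers.* Suppose that $G$ attains the bound. Then $Q=Q_n$ almost everywhere off the windows. Moreover, when $h_i>0$, continuity makes (3) an equality at $s=h_i$. Thus $Q$ goes from $X_{(i)}$ to $X_{(i+1)}$ across $J_i$, which forces slope $K$ there. Hence $Q=\widehat G_K^\star$.

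It follows that $G$ has range $[X_{(1)},X_{(n)}]$, and spends time exactly $(y-x)/K$ in any subinterval $(x,y)$ free of observations. Such a subinterval can be crossed only once. After reversing time if necessary, $G$ goes from $X_{(1)}$ to $X_{(n)}$, so it crosses each of these subintervals upward. If $G(s)>G(t)$ for some $s<t$, it would also cross one of them downward. Therefore $G$ is nondecreasing, and $G=Q=\widehat G_K^\star$. ∎

## 3. The finite sample optimum in a multivariate output space

From now on, $d$ is arbitrary. Let $\rho(x)=\min_i\|x-X_i\|$. Any coupling with $\mu_n$ moves a point $x$ by at least $\rho(x)$, so
$$
W_1(G_{\sharp U},\mu_n)\ge\int_0^1\rho(G(u))\,\mathrm du. \tag{4}
$$
This is the only fact about transport needed for the lower bound.

### 3.1 Construction of $\widehat G_K^\star$

We recall the construction of Stéphanovitch et al. (2024). A *path* is a finite sequence of indices $\sigma(1),\dots,\sigma(m)$ in $\{1,\dots,n\}$, and its *cost* is $\sum_{j<m}\|X_{\sigma(j+1)}-X_{\sigma(j)}\|^2$. An index may occur several times. Immediate repetitions cost nothing and are deleted. Let $L$ be the least cost of a path containing every index. It is attained, since only finitely many costs lie below any given bound.

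Fix such a path $\sigma$ of cost $L$. Write $Y_j=X_{\sigma(j)}$ and $\ell_j=\|Y_{j+1}-Y_j\|$, with $\ell_0=\ell_m=0$, so that $L=\sum_j\ell_j^2$. Assume that
$$
K\ge n\max_{1\le i\le n}\sum_{j\in\sigma^{-1}(i)}\frac{\ell_{j-1}+\ell_j}2. \tag{5}
$$
Then the numbers
$$
\varphi(i)=\frac1{|\sigma^{-1}(i)|}\Big(\frac1n-\sum_{j\in\sigma^{-1}(i)}\frac{\ell_{j-1}+\ell_j}{2K}\Big)
$$
are nonnegative. For $j=1,\dots,m$ in turn, $\widehat G_K^\star$ rests at $Y_j$ for a time $\varphi(\sigma(j))$ and then, if $j<m$, travels straight to $Y_{j+1}$ at speed $K$.

Set $Y(u)=Y_j$ during the $j$-th rest and the half-steps adjacent to it. By the choice of $\varphi$, each index receives total time $1/n$. So the whole trip lasts one unit of time, and $Y(U)\sim\mu_n$. Each half of the $j$-th step contributes $\int_0^{\ell_j/(2K)}Ks\,\mathrm ds=\ell_j^2/(8K)$ to the cost of this coupling. Therefore
$$
W_1(\widehat G^\star_{K\sharp U},\mu_n)\le\int_0^1\|\widehat G_K^\star(u)-Y(u)\|\,\mathrm du=\frac L{4K}. \tag{6}
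$$

### 3.2 A general lower bound

The idea is to extend the shortest-path distance from the sample to a function on $\mathbb R^d$ whose slope is at most $4\rho$.

**Lemma 2.** *Let $a_1,\dots,a_n\in\mathbb R$ satisfy $a_k-a_i\le\|X_k-X_i\|^2$ for all $i,k$. There is a function $f:\mathbb R^d\to\mathbb R$ such that $f(X_k)=a_k$ for all $k$ and*
$$
f(x+h)-f(x)\le4\rho(x)\|h\|+2\|h\|^2\qquad\text{for all }x,h\in\mathbb R^d. \tag{7}
$$

**Proof.** Taking the minimum over probability vectors $p=(p_1,\dots,p_n)$, define
$$
f(x)=\min_p\Big\{\sum_ip_i\big(a_i+\|X_i-x\|^2\big)+\Big\|\sum_ip_i(X_i-x)\Big\|^2\Big\}.
$$
The hypothesis gives $f(X_k)\ge a_k$, and $p=\delta_k$ gives equality.

Fix $x$ and a minimizer $p$, and put $z_i=X_i-x$ and $\bar z=\sum_ip_iz_i$. Using the same $p$ at $x+h$, we obtain
$$
f(x+h)-f(x)\le-4\langle\bar z,h\rangle+2\|h\|^2.
$$
It remains to show that $\|\bar z\|\le\|z_k\|$ for every $k$. The derivative of the minimized expression in the direction $\delta_k-p$ is nonnegative, so
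$$
\begin{aligned}
0&\le\sum_ip_i\big(a_k-a_i+\|z_k\|^2-\|z_i\|^2\big)+2\langle\bar z,z_k-\bar z\rangle\\
&\le\sum_ip_i\big(\|z_k-z_i\|^2+\|z_k\|^2-\|z_i\|^2\big)+2\langle\bar z,z_k-\bar z\rangle
=2\|z_k\|^2-2\|\bar z\|^2 .
\end{aligned}
$$
∎

**Proposition 3.** *For any $K>0$, if $G\in\mathrm{Lip}_K$ passes through every observation, then $\int_0^1\rho(G(u))\,\mathrm du\ge L/(4K)$.*

**Proof.** Let $D(r,k)$ be the least cost of a path from index $r$ to index $k$, and suppose that $G(s)=X_r$ and $G(t)=X_k$ with $s\le t$. Appending a step to a path shows that the numbers $a_i=D(r,i)$ satisfy the hypothesis of Lemma 2. Cut $[s,t]$ into $N$ equal intervals and sum (7) over the corresponding increments of $G$. Each increment has norm at most $K(t-s)/N$, so the quadratic terms total at most $2K^2/N$. Letting $N\to\infty$ gives
$$
D(r,k)=f(G(t))-f(G(s))\le4K\int_s^t\rho(G(u))\,\mathrm du. \tag{8}
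$$
Now choose one visiting time for each index, sort these times, and sum (8) over consecutive ones. The left-hand sides add up to the cost of a path containing every index, which is at least $L$. ∎

### 3.3 Optimality properties

Call a Borel function $T:\mathbb R^d\to\{X_1,\dots,X_n\}$ a *Voronoi map* if, for some $w\in\mathbb R^n$, it sends each $x$ to an observation $X_i$ minimizing $\|x-X_i\|-w_i$. It is *optimal* for a law $\nu$ if it pushes $\nu$ forward to $\mu_n$ and $\int\|x-T(x)\|\,\mathrm d\nu(x)=W_1(\nu,\mu_n)$.

**Definition 4** (Stéphanovitch et al., 2024). A generator $G\in\mathrm{Lip}_K$ belongs to $\mathrm{Lip}_K^\circ$ if $G_{\sharp U}$ is nonatomic and has an optimal Voronoi map $T$ with the following property. Whenever $T(G(u))=X_i$, there is a time $v$ such that $G(v)=X_i$ and $T\circ G=X_i$ on the closed interval between $u$ and $v$.

The original definition leaves the choice of the optimal map implicit. Our lower bound holds whatever that choice.

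**Theorem 5.** *Under (5),*
$$
W_1(\widehat G^\star_{K\sharp U},\mu_n)=\inf_{G\in\mathrm{Lip}_K^\circ}W_1(G_{\sharp U},\mu_n)=\frac1{4K}\sum_{j=1}^{m-1}\|X_{\sigma(j+1)}-X_{\sigma(j)}\|^2.
$$
*Moreover, $\widehat G_K^\star$ minimizes $W_1(G_{\sharp U},\mu_n)$ among all $G\in\mathrm{Lip}_K$ that pass through every observation.*

**Proof.** By (4) and Proposition 3, a generator passing through every observation satisfies $W_1(G_{\sharp U},\mu_n)\ge L/(4K)$. The generator $\widehat G_K^\star$ is one of these, and it attains the bound by (6). Every $G\in\mathrm{Lip}_K^\circ$ is also one of these: $T(G(U))$ has law $\mu_n$, so $T\circ G$ takes each value $X_i$, and hence so does $G$.

It remains to approximate $\widehat G_K^\star$, whose law may have atoms, by members of $\mathrm{Lip}_K^\circ$. Let $M_j=(Y_j+Y_{j+1})/2$. We need two facts about the steps of $\sigma$.

*(a) On each half-step, except at $M_j$, the adjacent endpoint is the only nearest observation.* By Proposition 3 and (6), the inequality $\rho\circ\widehat G_K^\star\le\|\widehat G_K^\star-Y\|$ is an equality almost everywhere. By continuity, $\rho(M_j)=\ell_j/2$, so the open ball with diameter $[Y_j,Y_{j+1}]$ contains no observation. For $x\in[Y_j,M_j)$, the closed ball of center $x$ and radius $\|x-Y_j\|$ lies in this open ball, apart from $Y_j$ itself. The other half is symmetric.

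*(b) Steps with the same midpoint have the same endpoints.* Suppose that $(Y_j,Y_{j+1})=(M-a,M+a)$ and $(Y_k,Y_{k+1})=(M-b,M+b)$ with $j<k$. Reverse the block $\sigma(j+1),\dots,\sigma(k)$, as in the usual exchange for traveling salesman tours (Croes, 1958). The cost drops by $4\|a\|^2+4\|b\|^2-2\|a-b\|^2=2\|a+b\|^2$, so $b=-a$.

By (b), we can choose a Voronoi map $T$ with $w=0$ such that $T(M_j)\in\{Y_j,Y_{j+1}\}$ for all $j$. We now use the perturbation of Stéphanovitch et al. (2024). Fix a unit vector $e$ and $\varepsilon\in(0,K]$ smaller than every nonzero distance between observations. On each rest interval $[\alpha,\beta]$, put
$$
G_\varepsilon(u)=\widehat G_K^\star(u)+\varepsilon\min(u-\alpha,\beta-u)\,e,
$$
and let $G_\varepsilon=\widehat G_K^\star$ elsewhere. This function is $K$-Lipschitz and has finitely many affine pieces, none constant, so its law is nonatomic. During the $j$-th rest it stays within $\varepsilon/2$ of $Y_j$, which remains its only nearest observation. Together with (a), this gives $T\circ G_\varepsilon=Y$ almost everywhere. So $T$ pushes $G_{\varepsilon\sharp U}$ forward to $\mu_n$, and it is optimal by (4).

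To check the property in Definition 4, suppose first that $u$ lies in a rest interval, and take for $v$ either end of that interval. Otherwise $u$ lies in a step, $T(G_\varepsilon(u))$ is an endpoint of this step, and by (a) the time $v$ at which the step is at that endpoint works. Thus $G_\varepsilon\in\mathrm{Lip}_K^\circ$. Finally, the coupling with $Y(U)$ gives $W_1(G_{\varepsilon\sharp U},\mu_n)\le L/(4K)+\varepsilon$, and we let $\varepsilon\to0$. ∎

The proof did not require optimal Voronoi maps to exist in general. That existence result, from Section 4 of Stéphanovitch et al. (2024), motivates Definition 4, so we include a brief proof in Appendix A.

**Proposition 6.** *Every nonatomic, compactly supported law on $\mathbb R^d$ has an optimal Voronoi map.*

The same authors ask whether $\widehat G_K^\star$ is optimal over the whole of $\mathrm{Lip}_K$. By Theorem 5, a better generator has to miss an observation. Appendix B shows that missing one can pay.

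**Proposition 7.** *There are four distinct points in $\mathbb R^2$, a constant $K$ satisfying (5), and $G\in\mathrm{Lip}_K$ such that $W_1(G_{\sharp U},\mu_4)<W_1(\widehat G^\star_{K\sharp U},\mu_4)$.*

## 4. Conclusion

Both finite sample optimality theorems can be proved without analyzing how a competitor's mass is divided among the observations. On the line, the Lipschitz bound passes to the quantile function, and the triangle inequality gives the optimum. In higher dimension, sending each generated point to its nearest observation already costs at least $L/(4K)$, provided the generator visits all the data.

Our counterexample has equality in (5). It does not rule out that $\widehat G_K^\star$ solves Problem (1) for larger $K$, and we do not know whether a fixed multiple of the threshold in (5) is enough.

## Appendix A. Proof of Proposition 6

Let $\nu$ be such a law. Kantorovich duality (Villani, 2008, Theorem 5.10) provides an optimal coupling $\pi$ of $\nu$ and $\mu_n$, and a $1$-Lipschitz function $g$ with $g(x)-g(y)=\|x-y\|$ for $\pi$-almost every $(x,y)$. Write $\pi=\sum_i\nu_i\otimes\delta_{X_i}$, where each $\nu_i$ has mass $1/n$, and set $w_i=-g(X_i)$. For $\nu_i$-almost every $x$ and every $k$,
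$$
\|x-X_i\|-w_i=g(x)\le\|x-X_k\|-w_k.
$$
Thus the index $i$ attains the minimum $\psi(x)=\min_k(\|x-X_k\|-w_k)$.

For a nonempty set of indices $A$, let $\Gamma_A$ consist of the points whose set of minimizing indices is exactly $A$. These Borel sets partition $\mathbb R^d$, and $\nu(\Gamma_A)=\sum_{i\in A}\nu_i(\Gamma_A)$. Since $\nu$ is nonatomic, we can split $\Gamma_A$ into Borel pieces of $\nu$-masses $\nu_i(\Gamma_A)$, $i\in A$. Let $T$ send the piece labeled $i$ to $X_i$. This is a Voronoi map that pushes $\nu$ forward to $\mu_n$. Both $T$ and $\pi$ have cost $\int\psi\,\mathrm d\nu+\frac1n\sum_iw_i$, so $T$ is optimal. ∎

## Appendix B. Proof of Proposition 7

Take
$$
X_1=(-20,0),\quad X_2=(20,0),\quad X_3=(20,1),\quad X_4=(0,35).
$$
The squared step lengths of the path $(1,2,3,4)$ are $1600$, $1$ and $1556$. The other three squared distances are $1601$, $1625$ and $1625$. A path containing every index uses at least three different pairs, so $(1,2,3,4)$ is optimal and $L=3157$. The right-hand side of (5) is $4\cdot(40+1)/2=82$. With $K=82$, Theorem 5 gives
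$$
82\,W_1(\widehat G^\star_{K\sharp U},\mu_4)=789.25.
$$

The point $P=(0,15)$ is at distance $25$ from $X_1$ and from $X_2$. Define a $1$-Lipschitz curve $\gamma$ on $[0,82]$ as follows. It rests at $X_1$ for a time $5.75$, runs at unit speed to $P$ and then to $X_2$, rests there for a time $5.75$, runs at unit speed to $X_3$, and stays there. Put $G(u)=\gamma(82u)$.

Cut $[0,82]$ into four periods of length $20.5$ and send them to $X_1,X_4,X_2,X_3$, in this order. This couples $G_{\sharp U}$ with $\mu_4$. We integrate the distance to the target over each period.

- The first and third periods each contribute $14.75^2/2<109$.
- In the second period, $\gamma$ runs from $(-8.2,\,8.85)$ through $P$ to $(8.2,\,8.85)$. The distance to $X_4$ is $20$ at $P$ and less than $28$ at both ends. By convexity along the two segments, the contribution is at most $20.5\cdot24=492$.
- The fourth period contributes $1/2$.

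Hence $82\,W_1(G_{\sharp U},\mu_4)<711<789.25$. ∎
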